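# The Value of Time under Ex-post Participation: A Tight Doubly Logarithmic Bound for Independent Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers $k$ items, one per period, to $m$ additive bidders with independent, finitely supported values. Bidders learn their values for an item only when it is offered, and must never regret participating. We ask how much the seller gains from their ignorance of the future. We prove that if a sequential mechanism earns a $1-\varepsilon$ fraction of the first-best surplus, then a static Bayesian auction, whose bidders know all their values in advance, earns a $1-O(\varepsilon\log\log(4/\varepsilon))$ fraction. The constant does not depend on $m$, $k$ or the distributions, and the bound is tight for one bidder. For one bidder, selling sequentially in any order earns at least the optimal static revenue, so the same tight bound governs the choice of order. When revenue is far from the first best, the gain from time is at most logarithmic in the ratio of surplus to static revenue. For many i.i.d. items and a fixed set of bidders with positive densities on $[0,1]$, we find the leading term of the optimal sequential loss and show that a static auction attains it.

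## 1 Introduction

What does a seller gain when her buyers do not yet know their values? Think of a publisher who sells one advertising slot a day, to advertisers who learn each morning what that day's slot is worth. If the advertisers can be bound in advance, she allocates efficiently and charges each of them his expected gain up front. She then collects the entire first-best surplus $W$. If they know all their values from the start, she faces a multi-item auction problem and typically earns less.

Ashlagi, Daskalakis and Haghpanah [ADH16] rule out the up-front charge by requiring non-negative realized utility in every period. Their work and [PPPR16, MPTZ16] show that sequential mechanisms can still earn far more than a separate optimal auction for each item. That comparison combines two advantages, however. The seller can link the sales of different items, and the buyers are ignorant of the future.

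**Example 1.** One buyer has $k$ independent values, uniform on $[0,1]$, so $W=k/2$. Monopoly prices earn $k/4$. A sequential mechanism with ex-post participation earns $k/2-O(\sqrt{k\log k})$. But so does a single price for the bundle of all items, offered to a buyer who already knows every value.

In this example nearly all of the gain comes from linking. To isolate the value of time, we compare the optimal sequential revenue $\mathrm{SEQ}$ with the revenue $\mathrm{STAT}$ of the optimal static multi-item auction. Call $L_{\rm seq}=W-\mathrm{SEQ}$ and $L_{\rm stat}=W-\mathrm{STAT}$ the two *losses*. With binding contracts, time removes the loss completely. We show that with ex-post participation it reduces the loss by at most a doubly logarithmic factor.

**Results.** Values are additive and independent across bidders and items. Supports are finite, except in the last result below. Our main result (Theorem 1) is that there is an absolute constant $C$ such that, for any number of bidders and items,

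$$L_{\rm stat}\le C\,L_{\rm seq}\,\log\log\frac{4W}{L_{\rm seq}}. \tag{1}$$

Thus a sequential mechanism can approach full surplus extraction only when a static one can, and at almost the same rate. The static auction is Bayesian incentive compatible and ex-post individually rational. The theorem asserts that it exists and makes no claim about running time. The constant in our proof is very large.

Four further results complete the comparison.

- For one bidder, $\mathrm{SEQ}\ge\mathrm{STAT}$ in every order of sale, even though items must be allocated online (Theorem 2).
- The factor in (1) is tight for one bidder. It is also, up to a constant, the largest factor by which reordering the items can change a single bidder's sequential loss (Theorem 3).
- For any number of bidders, $\mathrm{SEQ}\le \mathrm{STAT}\cdot(4+\ln(W/\mathrm{STAT}))$, and this is tight up to a constant (Theorem 4).
- For a fixed set of bidders with positive densities on $[0,1]$ and $k\to\infty$ i.i.d. items, $L_{\rm seq}\sim\sum_i\sigma_i\sqrt{k\ln k}$ with explicit constants $\sigma_i$. The factor in (1) then improves to $1+o(1)$ (Theorem 5).

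**Our Approach.** A sequential mechanism cannot simply be run on bidders who know the future, since they would manipulate early reports to obtain favorable terms on their best items. We keep only two things from it. One is each bidder's expected total utility, a non-negative martingale that starts at some $c_0$. The other is the distribution of the prices he faces.

Duality reduces the problem to a single bidder who must be served at given production costs. The static mechanism must recover essentially all of the surplus that the sequential one generates net of these costs, since even a small constant fraction of that surplus may dwarf the loss. We therefore have to reproduce both tails of the price distribution.

Unusually high prices are reproduced by a ladder of two-part tariffs. A change of measure shows that the bidder can be kept off the high-price rungs at a cost of $O(c_0)$ per rung. The probabilities of successive rungs square, which gives the double logarithm.

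Unusually low prices are the main difficulty. With many bidders they cannot be ignored, because an item may always go to whichever bidder happens to have a rare discount. Near-efficiency implies that a discount is mostly worth either nothing or its full amount. We let the bidder *claim* the discounts that are worth their full amount to him, and make his access to the other discounts a product of his claims. An entropy bound shows that this product usually stays in a range where false claims can be deterred. This step is what makes (1) independent of the number of bidders.

**Related Work.** The model is that of [ADH16]. Promised utility as a state variable, and mechanisms that charge the reported surplus until the last period, are taken from that paper. Mirrokni, Paes Leme, Tang and Zuo [MPTZ16, MPTZ19] develop the parallel theory of bank account mechanisms. These works characterize and approximate $\mathrm{SEQ}$. Our proof of Theorem 4 adapts the revenue bounds of [ADH16, MPTZ20], and its tight example is due to Papadimitriou et al. [PPPR16].

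Closest in spirit are Krähmer and Strausz [KS15], who give conditions under which ex-post participation makes a static contract optimal when one buyer learns gradually about one item. Bergemann, Castro and Weintraub [BCW20] study when that conclusion fails. Inequality (1) is a quantitative counterpart for many items and bidders, with no regularity assumptions. We know of no earlier distribution-free comparison of the two losses.

Balseiro, Mirrokni and Paes Leme [BMP18] determine the loss from repeated sales to one buyer up to polylogarithmic factors, under an additional martingale constraint on utilities. Theorem 5 gives the logarithm and the leading constant in the model without that constraint. Frick, Iijima and Ishii [FII24] also rank mechanisms by their distance from the first best, in a model where the seller's data grows.

Two-part tariffs for many items go back to Armstrong [Arm99]. Constant-factor approximations of static revenue, such as [BILW14, Yao15], do not bound the loss when it is small. Our duality step uses the interim formulation of [AFHHM12, CDW12] and a rearrangement argument in the spirit of [HR15].

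## 2 Preliminaries

Bidder $i$ has value $v^i_t\ge0$ for item $t$, and his utility is additive and quasilinear. All values are independent, and $v^i_t$ has finite support $V^i_t$. The first-best surplus is $W=\sum_t\mathbf E[\max_i v^i_t]$, which we assume is positive. We write $\log$ for the binary logarithm.

A *sequential mechanism* sells the items in the order $1,\dots,k$, and bidder $i$ learns $v^i_t$ in period $t$. The allocation probabilities $X^i_t$, with $\sum_iX^i_t\le1$, and the payments are functions of the reports so far. As in [ADH16], payments may have either sign, and there are two constraints.

- *Periodic incentive compatibility.* After every history, a truthful report maximizes a bidder's expected utility, when the others are truthful and he is truthful later.
- *Ex-post individual rationality.* A truthful bidder has non-negative utility in every period, for all realizations.

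The optimal revenue is $\mathrm{SEQ}$.

In a *static mechanism*, bidder $i$ knows and reports the whole vector $v^i$. His interim allocation $\pi^i(v^i)\in[0,1]^k$ and interim utility $U^i(v^i)$ must satisfy

$$U^i(v)\ge0,\qquad U^i(v')\ge U^i(v)+(v'-v)\cdot\pi^i(v)\quad\text{for all types } v,v'. \tag{2}$$

The revenue is $\sum_i\mathbf E[v^i\cdot\pi^i-U^i]$, and its optimum is $\mathrm{STAT}$. Such a mechanism can be made ex-post individually rational: charge each bidder his reported value for what he receives, and refund $U^i$.

### 2.1 Accounts

We drop the index $i$ when discussing one bidder. We write $h$ for his own values before period $t$, and $z$ for his current value.

**Definition 1.** An *account* for a bidder consists of functions $x_t(h,z)\in[0,1]$ and a non-negative martingale $c_0,\dots,c_k$, with $c_0$ constant and $c_t=c_t(h,z)$, such that

$$c_t(h,z')\ge c_t(h,z)+(z'-z)\,x_t(h,z)\quad\text{for all } t,h,z,z'. \tag{3}$$

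Its *welfare* is $\mathrm{Wel}=\sum_t\mathbf E[v_tx_t]$.

Adding (3) to the same inequality with $z$ and $z'$ exchanged shows that $x_t(h,\cdot)$ is non-decreasing.

**Lemma 1.** *Every sequential mechanism gives each bidder an account with $x^i_t=\mathbf E[X^i_t\mid v^i_{\le t}]$. The loss of the mechanism is $\sum_ic^i_0+D$, where $D=W-\sum_i\mathrm{Wel}^i$ is its deadweight loss.*

*Proof.* Let $c_t$ be the bidder's expected total utility over all periods, given his own values up to $t$. This is a non-negative martingale. Suppose he has value $z'$, reports $z$, and is truthful otherwise. By independence, his expected total utility is the right side of (3). So (3) is periodic incentive compatibility, averaged over the other bidders' past values. Finally, revenue is welfare minus utility. ∎

Let $o^i_t$ be the highest value for item $t$ among the other bidders, or zero if there are none. Let $\tau^i_t:[0,1]\to\mathbb R$ be its non-decreasing quantile function. The *misallocation* of an account is

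$$R=\sum_t\int_0^1\mathbf E\Big[(\tau_t(a)-v_t)^+\,\mathbf 1\{x_t>a\}+(v_t-\tau_t(a))^+\,\mathbf 1\{x_t\le a\}\Big]\,da .$$

**Lemma 2.** *The accounts of Lemma 1 satisfy $\sum_iR^i\le2D$.*

*Proof.* Fix an item and put $e^i=(v^i-o^i)^+(1-X^i)+(o^i-v^i)^+X^i$. Each of the two terms, summed over $i$, is at most $\max_iv^i-\sum_iv^iX^i$.

We also have $e^i=(v^i-o^i)^+-(v^i-o^i)X^i$. Condition on bidder $i$'s values so far. Then $o^i$ keeps its distribution and $X^i$ has mean $x$, so $o^iX^i$ has mean at least $\int_0^x\tau$. The conditional mean of $e^i$ is therefore at least

$$\int_0^1(v^i-\tau)^+-\int_0^x(v^i-\tau)=\int_0^x(\tau-v^i)^++\int_x^1(v^i-\tau)^+ .$$

Take expectations and sum over items and bidders. ∎

Neither lemma uses finiteness of the supports.

### 2.2 Standard Inequalities

For a function $f$ on $V_t$ and adjacent points $z<z'$ of $V_t$, the *slope of $f$ at $z$* is $(f(z')-f(z))/(z'-z)$. By (3), the slope of $c_t(h,\cdot)$ at $z$ is at least $x_t(h,z)$. Write $f\preceq g$ if both $f$ and $g-f$ are non-decreasing. Let $\Lambda(f)=\ln\mathbf E\,e^{-(f-\mathbf Ef)}$, which is non-negative and convex in $f$.

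**Lemma 3.** *Suppose that $f\preceq g$.*

*(a) $\operatorname{Cov}(f,\phi)\le\operatorname{Cov}(g,\phi)$ for every non-decreasing $\phi$.*

*(b) $\Lambda(f)\le\Lambda(g)$.*

*(c) If $g\ge0$ and $f$ vanishes at $\min V_t$, then $\mathbf Ef\le\mathbf Eg$.*

*Proof.* Two non-decreasing functions of one variable have non-negative covariance, which gives (a). The derivative of $s\mapsto\Lambda(f+s(g-f))$ on $[0,1]$ is a positive multiple of $\operatorname{Cov}(g-f,-e^{-f-s(g-f)})\ge0$, which gives (b). In (c), $f\le g$ pointwise. ∎

We also use Ville's inequality: a non-negative martingale that starts at $y$ ever exceeds $Ky$ with probability at most $1/K$.

## 3 From Sequential to Static Mechanisms

Until Section 3.4 we fix one bidder, an account for him with all $c_t$ strictly positive, and an integer $G\ge1$. We cut each item into *slices* $a\in[0,1]$. Slice $a$ of item $t$ has a production cost $\gamma_t(a)\ge0$, where $\gamma_t$ is an arbitrary non-decreasing step function. These costs will later represent competition from the other bidders.

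**Definition 2.** A *tariff* consists of a fee, of either sign, and a possibly random price for each slice of each item. A bidder with values $v$ buys every slice whose price is at most his value. He receives slice $a$ of item $t$ with some probability $s_{t,a}$, his allocation is $\pi_t=\int_0^1s_{t,a}\,da$, and his utility is

$$\sum_t\int_0^1\mathbf E\,(v_t-\text{price}_{t,a})^+\,da-\text{fee}.$$

This utility is convex in $v$, with subgradient $\pi$. So if the bidder knows $v$ and picks his best tariff from a menu that includes no trade, the resulting pair $(\pi,U)$ satisfies (2). We will build a menu that nearly matches the account's surplus net of costs and leaves the bidder little utility.

The prices come from the account. Let

$$P_t(a,z)=\Pr_h[x_t(h,z)>a].$$

For $q\in(0,1)$, let $\theta_t(a,q)$ be the smallest $z\in V_t$ with $z\ge\gamma_t(a)$ and $P_t(a,z)\ge q$. If there is none, let it be $1+\max V_t$. This price is non-decreasing in $a$ and in $q$, and for $z\in V_t$,

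$$z\ge\theta_t(a,q)\iff z\ge\gamma_t(a)\ \text{ and }\ P_t(a,z)\ge q. \tag{4}$$

Set $p_0=2^{-30}$. The *base price* of a slice is $b_t(a)=\theta_t(a,p_0)$. Section 3.1 treats prices above the base price, and Section 3.2 treats prices below it.

### 3.1 A Ladder of Tariffs

For $g=0,\dots,G$, define

$$q_g=1-(1-p_0)^{2^g},\qquad u^g_t(z)=\int_0^1(z-\theta_t(a,q_g))^+\,da,$$

and let $u_t^{G+1}=0$. The *layer* $y^g_t=u^g_t-u^{g+1}_t$ is non-negative and satisfies $y^g_t\preceq u^g_t$. Put

$$\delta=17c_0/p_0^2,\qquad Z_g=\delta+\sum_t\big(y^g_t(v_t)-\mathbf Ey^g_t\big).$$

*Rung $g$* is the tariff with prices $\theta_t(a,q_g)$ and with the fee that makes its utility $Z_g+\dots+Z_G$. Rung $G+1$ is no trade. The bidder strictly prefers rung $g+1$ to rung $g$ exactly when $Z_g<0$. The next lemma shows that this is rare, even conditionally on any one value.

**Lemma 4.** *For all $g\le G$, all $t$ and all $z\in V_t$, we have $\Pr[Z_g<0\mid v_t=z]\le e^{-3\cdot2^g}$. Moreover, $\mathbf EZ_g^+\le2\delta$.*

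*Proof.* Let $\kappa=-\ln(1-q_g)$, so that $2^gp_0\le\kappa\le2^g$. Let $\lambda=\kappa/(2c_0)$ and $\Lambda_t(h)=\Lambda(\lambda c_t(h,\cdot))$. Since $c$ is a martingale,

$$\prod_te^{-\lambda(c_t-c_{t-1})-\Lambda_t}=\exp\Big(\lambda(c_0-c_k)-\sum_t\Lambda_t\Big)$$

is the density of a probability measure $Q$. This density is at most $e^{\kappa/2}$. Its logarithm has non-negative mean under $Q$, so $\mathbf E_Q\sum_t\Lambda_t\le\kappa/2$. Let $\psi_t(z)=\mathbf E_{h\sim Q}\,c_t(h,z)$. Convexity of $\Lambda$ gives $\sum_t\Lambda(\lambda\psi_t)\le\kappa/2$.

If $z\ge\theta_t(a,q_g)$, then $\Pr[x_t(h,z)\le a]\le e^{-\kappa}$ by (4). Hence

$$Q[x_t(h,z)>a]\ge1-e^{-\kappa/2}\ge1-\sqrt{1-p_0}\ge p_0/2 .$$

Integrating over $a$ and comparing slopes gives $(p_0/2)u^g_t\preceq\psi_t$. With $\lambda'=\lambda p_0/2$, Lemma 3(b) yields

$$\sum_t\Lambda(\lambda'y^g_t)\le\kappa/2 .$$

The same comparison of slopes under the original measure gives $p_0u_t^g\preceq\mathbf E_h\,c_t(h,\cdot)$. So $\mathbf Ey^g_t\le c_0/p_0$ by Lemma 3(c). Whatever $v_t$ is, its term in $Z_g$ is therefore at least $-c_0/p_0$. Markov's inequality, applied to the exponential of the other terms, gives

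$$\Pr[Z_g<0\mid v_t=z]\le e^{\kappa/2-\lambda'(\delta-c_0/p_0)}\le e^{\kappa/2-4\kappa/p_0}\le e^{-3\cdot2^g}.$$

Finally, $\mathbf E(-Z_g)^+\le\mathbf E[e^{-\lambda'Z_g}]/\lambda'\le1/\lambda'\le\delta$, and $\mathbf EZ_g=\delta$. ∎

Let $\mathcal E$ be the event that $Z_g\ge0$ for all $g$. This event is increasing in every value. Summing the bounds of Lemma 4 gives

$$\Pr[\,Z_l<0\text{ for some }l\ge g\mid v_t=z]\le e^{-2^{g+1}},\qquad \Pr[\mathcal E\mid v_t=z]\ge7/8. \tag{5}$$

### 3.2 Rare Discounts

For $q\le p_0$, consider the interval $I_t(a,q)=[\theta_t(a,q),\,b_t(a))$. If it meets $V_t$, let $d_t(a,q)\in V_t\cap I_t(a,q)$ be a median of $v_t$ conditional on $v_t\in I_t(a,q)$. Otherwise let $d_t(a,q)=b_t(a)$. The *discount* $(t,a,q)$ lowers the price of slice $a$ from $b=b_t(a)$ to $d=d_t(a,q)$.

On $I_t(a,q)$ the function $z-\gamma_t(a)$ is non-negative and increasing. So the discount captures at least half of the surplus available there:

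$$2\,\mathbf E\big[(v_t-\gamma_t(a))\mathbf 1\{d\le v_t<b\}\big]\ge\mathbf E\big[(v_t-\gamma_t(a))\mathbf 1\{v_t\in I_t(a,q)\}\big]. \tag{6}$$

The *rent* of the discount at value $z$ is $(z-d)^+-(z-b)^+$. We call it *full* if $z\ge b$, in which case it equals $b-d$, and *partial* otherwise. The rent of a set of discounts is the integral of their rents with respect to $da\,dq$.

**Lemma 5.** *The expected partial rent of all discounts of all items is at most $2R$.*

*Proof.* Fix $t$ and $a$, and abbreviate $\tau=\tau_t(a)$ and $I=I_t(a,q)$. The partial rent of a discount is at most

$$(v_t-\tau)^+\mathbf 1\{v_t\in I\}+(\tau-d)^+\mathbf 1\{v_t\in I\}.$$

By (4), $v_t\in I$ implies $q\le P_t(a,v_t)<p_0$. Since $p_0\le 1/2$, the first term integrates over $q\le p_0$ to at most $(v_t-\tau)^+(1-P_t(a,v_t))$.

Since $d$ is a median, the mean of the second term is at most $2\,\mathbf E[(\tau-v_t)^+\mathbf 1\{v_t\in I\}]$. This integrates over $q$ to at most $2\,\mathbf E[(\tau-v_t)^+P_t(a,v_t)]$. Now integrate over $a$ and sum over $t$. ∎

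We group the discounts by rarity. Let $p_j=p_0^{2^j}$. For $p\in\{p_0,\dots,p_{G-1}\}$, *class $p$* consists of the discounts with $p^2<q\le p$. For the rest of this subsection we fix a class and set

$$\Gamma=p^{-1/10}\ge8,\qquad\Delta=500c_0+64R .$$

**Lemma 6.** *For each $t$, let $f_t$ be the rent of some set of class-$p$ discounts of item $t$. Put $\bar f_t=\min(f_t,\Gamma\Delta)$ and $N_t=(\Delta+\bar f_t)/(\Delta+\mathbf E\bar f_t)$. Then $\mathbf Ef_t\le c_0$ for every $t$, and*

$$\sum_t\mathbf E[N_t\ln N_t]\le\frac{\ln\Gamma}{20},\qquad\sum_t\mathbf E(f_t-\Gamma\Delta)^+\le44c_0 .$$

*Proof.* Let $T$ be the first $t$ with $c_t>c_0/p^2$, or $k$ if there is none. The event $T\ge t$ depends only on the history before $t$. By Ville's inequality it has probability at least $1-p^2$. Define $\psi_t(z)=\mathbf E_h[\mathbf 1\{T\ge t\}\,c_t(h,z)]$.

By (4), a discount contributes to the slope of $f_t$ at $z$ only if $p^2<q\le P_t(a,z)$. That slope is therefore at most

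$$\int_0^1(P_t(a,z)-p^2)^+\,da\le\mathbf E_h[\mathbf 1\{T\ge t\}\,x_t(h,z)].$$

Hence $f_t\preceq\psi_t$, and $\mathbf Ef_t\le c_0$ by Lemma 3(c).

Let $J_t=\operatorname{Cov}(N_t,\ln N_t)$. Since $\mathbf EN_t=1$, this is the sum of the two non-negative numbers $\mathbf E[N_t\ln N_t]$ and $-\mathbf E\ln N_t$. Where $f_t>\Gamma\Delta$ we have $N_t\ge\Gamma/2\ge\sqrt\Gamma$. Writing $f_t=\bar f_t+(f_t-\Gamma\Delta)^+$ and using Lemma 3(a), we get

$$\operatorname{Cov}(\psi_t,\ln N_t)\ge\Delta J_t+\tfrac12\ln\Gamma\cdot\mathbf E(f_t-\Gamma\Delta)^+ . \tag{7}$$

To bound the left side, let $\mathbf E^*$ denote expectation under the measure with density $c_k/c_0$. Then

$$\frac1{c_0}\sum_t\operatorname{Cov}(\psi_t,\ln N_t)=\mathbf E^*\sum_{t\le T}(\ln N_t-\mathbf E\ln N_t)\le\mathbf E^*\ln(N_1\cdots N_T)+\sum_tJ_t .$$

Under this measure, $Y_t=N_1\cdots N_t\,c_0/c_t$ is a positive martingale that starts at $1$. Ville's inequality gives $\mathbf E^*\ln\max_{t\ge 0}Y_t\le1$. Since $N_T\le1+\Gamma$ and $c_{T-1}\le c_0/p^2$, we have $N_1\cdots N_T\le(1+\Gamma)p^{-2}\max_tY_t$. Thus

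$$\mathbf E^*\ln(N_1\cdots N_T)\le\ln(1+\Gamma)+20\ln\Gamma+1\le22\ln\Gamma .$$

Combining this with (7),

$$(\Delta-c_0)\sum_tJ_t+\tfrac12\ln\Gamma\sum_t\mathbf E(f_t-\Gamma\Delta)^+\le22c_0\ln\Gamma .$$

Both claims follow, because $\Delta-c_0\ge499c_0$. ∎

We now describe how the class is sold. Let

$$H_t(\alpha)=\int_0^\alpha\!\int_{p^2}^p\big(b_t(a)-d_t(a,q)\big)\,dq\,da,$$

and let $a_t^*$ be the largest $\alpha\in[0,1]$ with $H_t(\alpha)\le\Gamma\Delta$. The discounts of the class with $a\le a^*_t$ are *retained*. The others *overflow*.

The base price is non-decreasing in $a$. So if an overflowing discount is full, all retained discounts of that item are full, and their rent is exactly $\Gamma\Delta$. Lemma 6, applied to the whole class, therefore gives

$$\text{expected full rent of the overflowing discounts of all items}\ \le44c_0. \tag{8}$$

From now on $f_t\in[0,\Gamma\Delta]$ denotes the rent of the retained discounts, and $N_t=(\Delta+f_t)/(\Delta+\mathbf Ef_t)$.

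A *claim* is a vector $\alpha$ with $\alpha_t\in[0,a^*_t]$. It represents the assertion that the discounts of item $t$ with $a\le\alpha_t$ are full. Given a claim and the true values, let

- $A_t$ be the rent of the retained discounts that are not claimed;
- $S_t$ be $H_t(\alpha_t)$ minus the rent of the claimed discounts, so that $0\le S_t\le H_t(\alpha_t)$.

Then $f_t=H_t(\alpha_t)-S_t+A_t$. Define

$$M_t=\frac{\Delta+H_t(\alpha_t)}{\Delta+\mathbf Ef_t},\qquad\xi_t=\frac{A_t}{\Delta+H_t(\alpha_t)}\in[0,\Gamma].$$

Write $M$ and $N$ for the products of the $M_t$ and of the $N_t$. A subscript $-t$ omits item $t$ from the product.

**Definition 3.** A claim is *admissible* if $M\le2\Gamma^2$. Its *payoff* is

$$\ell_\alpha(v)=\Delta M\Big(1+\frac12\sum_t\xi_t\Big)-64\Gamma^4\sum_tS_t .$$

For a fixed claim, the payoff is a constant plus a weighted integral of the rents of the retained discounts. A claimed discount has *weight* $64\Gamma^4$. An unclaimed discount of item $t$ has weight

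$$\frac{\Delta M}{2(\Delta+H_t(\alpha_t))}=\frac{\Delta M_{-t}}{2(\Delta+\mathbf Ef_t)}\in\Big[\frac{M_{-t}}4,\ \Gamma^2\Big]. \tag{9}$$

The weights will become the probabilities with which discounts are granted. A best admissible claim exists by compactness. Its payoff is positive, because $\alpha=0$ is admissible.

We need one elementary inequality to analyze the bidder's choice.

**Lemma 7.** *Let $\xi_1,\xi_2,\ldots$ be finitely many numbers in $[0,\Gamma]$, with sum $\xi$. For $s\ge0$ and $\beta\in[1,\Gamma]$,*

$$\beta+\frac\xi2-32\Gamma^2s\ \le\ \frac{\beta+\xi/2}{1+\xi}\;e^{-s}\prod_t(1+\xi_t).$$

*Proof.* If $\beta+\xi/2\le32\Gamma^2$, the left side is at most $(\beta+\xi/2)(1-s)$. The claim then follows from $1-s\le e^{-s}$ and $\prod(1+\xi_t)\ge1+\xi$.

Otherwise $\xi>32\Gamma^2$ and $\beta+\xi/2\le\xi$. We may assume $s\le\xi/(32\Gamma^2)$, since the left side is negative if not. Using $\ln(1+\xi_t)\ge\xi_t/(2\Gamma)$,

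$$e^{-s}\prod_t(1+\xi_t)\ge e^{\xi/(4\Gamma)}\ge1+\frac{\xi^2}{32\Gamma^2}\ge1+\xi. \qquad∎$$

The next lemma says that a best claim gives the bidder little utility, but gives every discount constant weight on average.

**Lemma 8.** *Let the bidder choose a best admissible claim $\alpha(v)$.*

*(a) His expected payoff is at most $\Delta$.*

*(b) For every retained discount of any item $t$, its weight $\mu(v)$ satisfies $\mathbf E[\mu\,\mathbf 1_{\mathcal E}\mid v_t=z]\ge1/16$ for all $z\in V_t$.*

*Proof.* For any claim, abbreviating $H_t=H_t(\alpha_t)$ and using $S_t\le H_t$,

$$\frac{N_t}{M_t}=1+\xi_t-\frac{S_t}{\Delta+H_t}\ge(1+\xi_t)\frac{\Delta+H_t-S_t}{\Delta+H_t}\ge(1+\xi_t)\,e^{-S_t/\Delta}. \tag{10}$$

For an admissible claim we also have $64\Gamma^4\ge32\Gamma^2M$.

(a) Apply Lemma 7 with $\beta=1$ and $s=\sum_tS_t/\Delta$. Together with (10), it gives $\ell_\alpha(v)\le\Delta N(v)$. By independence, $\mathbf EN=1$.

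(b) Fix $t$ and $v_t=z$. For an item $r\ne t$, the *truthful* claim claims exactly the retained discounts that are full. It has $S_r=0$. Its factor is

$$M^\circ_r=N_r\Big(1-\frac{\varphi_r}{\Delta+f_r}\Big),$$

where $\varphi_r$ is the partial rent of the retained discounts of item $r$.

Let $\widetilde P$ be the product measure on $v_{-t}$ with density $N_{-t}$. Call $v_{-t}$ *good* if $\mathcal E$ holds, $N_{-t}\le\Gamma$, and $M^\circ_{-t}\ge\frac34N_{-t}$. We bound the $\widetilde P$-probability that each condition fails.

1. Each $N_r$ is non-decreasing, so $\widetilde P$ shifts every value upward in the sense of stochastic dominance. Since $\mathcal E$ is increasing, it fails with probability at most $1/8$ by (5).
2. Under $\widetilde P$, the mean of $\ln N_{-t}$ is at most $(\ln\Gamma)/20$ by Lemma 6. The mean of its negative part is at most $\max_{y>0}y\ln(1/y)=1/e$. So $N_{-t}>\Gamma$ has probability at most $1/20+1/(e\ln8)<1/4$.
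3. Under $\widetilde P$, the mean of $\sum_{r\ne t}\varphi_r/(\Delta+f_r)$ is at most $\sum_r\mathbf E\varphi_r/\Delta\le2R/\Delta\le1/32$, by Lemma 5. The third condition holds unless this sum exceeds $1/4$, which has probability at most $1/8$.

Thus $\widetilde P[\text{good}]\ge1/2$.

Now fix a good $v_{-t}$, and let $\alpha$ be the chosen claim. Put $\beta=1+\xi_t/2\in[1,\Gamma]$ and $\xi=\sum_{r\ne t}\xi_r$. The bidder could keep $\alpha_t$ and claim truthfully on all other items. That claim is admissible, since $M_tM^\circ_{-t}\le(1+\Gamma)\Gamma$. Optimality of $\alpha$ gives

$$\ell_\alpha+64\Gamma^4S_t\ge\tfrac34\,\beta\,\Delta M_tN_{-t}. \tag{11}$$

On the other hand, Lemma 7 and (10), applied to the items other than $t$, give

$$\ell_\alpha+64\Gamma^4S_t\le\frac{\beta+\xi/2}{1+\xi}\,\Delta M_tN_{-t}.$$

Since $\beta\ge1$, these two inequalities force $(1+\xi/2)/(1+\xi)\ge3/4$, that is, $\xi\le1$. By Definition 3, the left side of (11) is then at most $\frac32\beta\Delta M_tM_{-t}$. Hence $M_{-t}\ge N_{-t}/2$.

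By (9), every unclaimed discount of item $t$ has weight at least $N_{-t}/8$. The same holds for claimed discounts, because $N_{-t}\le\Gamma$. Therefore

$$\mathbf E[\mu\,\mathbf 1_{\mathcal E}\mid v_t=z]\ge\tfrac18\,\mathbf E[N_{-t}\mathbf 1\{\text{good}\}]=\tfrac18\,\widetilde P[\text{good}]\ge\tfrac1{16}. \qquad∎$$

### 3.3 The Single-Bidder Mechanism

The menu consists of rungs $1,\dots,G+1$ and a family of versions of rung $0$. To take rung $0$, the bidder submits an admissible claim for each of the $G$ classes. Each retained discount gets a *rate* equal to $32$ times its weight. Every other discount gets rate $4$. These are the overflowing discounts and those with $q\le p_G$.

Slice $a$ of item $t$ is then priced at $d_t(a,q)$ with probability $\text{rate}\cdot dq$, and at $b_t(a)$ with the remaining probability. This is well defined, because the total probability of a discount is at most

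$$4p_0+\sum_{j\ge0}32\cdot64\,p_j^{-2/5}\cdot p_j<1 .$$

We adjust the fee by the constant terms of the payoffs. The utility of this version of rung $0$ is then

$$\sum_{g=0}^GZ_g\;+\;32\sum_{\text{classes}}\ell_\alpha\;+\;4\cdot(\text{rent of the discounts that are not retained}). \tag{12}$$

The bidder optimizes each claim separately, and breaks ties in favor of the lowest rung.

**Lemma 9.** *Let $\epsilon=e^{-2^{G+1}}$. For an absolute constant $C_1$, this menu satisfies*

$$\sum_t\int_0^1\mathbf E[(v_t-\gamma_t(a))s_{t,a}]\,da-\mathbf EU\ \ge\ \sum_t\int_0^1\mathbf E[(v_t-\gamma_t(a))\mathbf 1\{x_t>a\}]\,da-C_1\big(G(c_0+R)+\epsilon\,\mathrm{Wel}\big).$$

*Proof.* We first bound the utility. By (4), the full rent of a discount is at most $v_t\mathbf 1\{v_t\ge b_t(a)\}\le v_tP_t(a,v_t)/p_0$. Since $p_G\le\epsilon$, the discounts with $q\le p_G$ have expected full rent at most $\epsilon\,\mathrm{Wel}/p_0$. Combining this with (8), (12) and Lemmas 4, 5 and 8(a),

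$$\mathbf EU\le2\delta(G+1)+32G\Delta+4\big(2R+44Gc_0+\epsilon\,\mathrm{Wel}/p_0\big).$$

We next bound the surplus. With best claims, the last two terms of (12) are non-negative. So rung $l+1$ is chosen only if $Z_l<0$, and rung $0$ is chosen on the event $\mathcal E$. No slice is ever sold to a value below its cost. Fix $t$ and $a$, and consider two ranges of values.

Suppose that $v_t=z\ge b_t(a)$. Let $g\le G$ be the largest index with $P_t(a,z)\ge q_g$. The slice is sold on every rung up to $g$. By (5), it is therefore sold with probability at least $1-e^{-2^{g+1}}$. If $g<G$, this is at least $q_{g+1}>P_t(a,z)$. If $g=G$, it equals $1-\epsilon$. In both cases it is at least $(1-\epsilon)P_t(a,z)$.

Suppose instead that $v_t=z<b_t(a)$. Given $z$, the rate of every discount, multiplied by $\mathbf 1_{\mathcal E}$, has mean at least $2$. This follows from Lemma 8(b) for retained discounts and from (5) for the others. So the slice is sold with probability at least $2\int_0^{p_0}\mathbf 1\{d_t(a,q)\le z\}\,dq$. By (6) and (4), the values below $b_t(a)$ contribute a surplus of at least

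$$\int_0^{p_0}\mathbf E\big[(v_t-\gamma_t(a))\mathbf 1\{v_t\in I_t(a,q)\}\big]dq=\mathbf E\big[(v_t-\gamma_t(a))^+P_t(a,v_t)\mathbf 1\{v_t<b_t(a)\}\big].$$

The total surplus is thus at least $1-\epsilon$ times $\sum_t\int\mathbf E[(v_t-\gamma_t(a))^+P_t(a,v_t)]\,da$. This sum is at most $\mathrm{Wel}$, and at least the sum on the right side of the lemma. ∎

### 3.4 The Multi-agent Problem

It remains to choose the costs so that the single-bidder guarantees add up. We obtain them from the dual of the static problem.

**Theorem 1.** *There is an absolute constant $C$ such that, for any number of bidders and items with independent, finitely supported values,*

$$L_{\rm stat}\le C\,L_{\rm seq}\log\log\frac{4W}{L_{\rm seq}} .$$

*If $L_{\rm seq}=0$, then $L_{\rm stat}=0$.*

*Proof.* The revenue $\mathrm{STAT}$ is the value of a finite linear program. Its variables are a feasible ex-post allocation $X$ and pairs $(\pi^i,U^i)$ satisfying (2). They are linked by the constraints $\pi^i_t(v^i)\le\mathbf E[X^i_t\mid v^i]$. An inequality suffices, because the seller can discard an item with a probability that depends on the winner's report. Dualizing these constraints gives functions $w^i_t(v^i)\ge0$ with

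$$\mathrm{STAT}=\sum_t\mathbf E\max_iw^i_t+\sum_i\ \max_{(\pi,U)\text{ satisfying (2)}}\mathbf E\Big[\sum_t(v^i_t-w^i_t)\pi_t-U\Big]. \tag{13}$$

Take an optimal sequential mechanism and its accounts. From here on, $X$ is its allocation. For each $i$ and $t$, use $v^i_{\le t}$ and independent randomness to construct a uniform variable $\omega^i_t\in[0,1]$ of which $x^i_t$ is a non-decreasing function. Let $\Phi^i_t$ be the quantile function of $w^i_t$, and define

$$\tilde w^i_t=\Phi^i_t(\omega^i_t),\qquad\gamma^i_t(a)=\Phi^i_t\big(\Pr[x^i_t\le a]\big).$$

Then $\gamma^i_t$ is a non-negative, non-decreasing step function. The variables $\tilde w^i_t$ are independent across bidders and have the same laws as the $w^i_t$. Hence

$$\sum_i\mathbf E[\tilde w^i_tx^i_t]=\mathbf E\sum_i\tilde w^i_tX^i_t\le\mathbf E\max_iw^i_t . \tag{14}$$

Drop the indices for a moment. Almost surely, $\tilde w\ge\gamma(a)$ where $x>a$, and $\tilde w\le\gamma(a)$ elsewhere. So for any random $s_a\in[0,1]$,

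$$\mathbf E[(w-\gamma(a))s_a]\le\mathbf E(w-\gamma(a))^+=\mathbf E[(\tilde w-\gamma(a))\mathbf 1\{x>a\}]. \tag{15}$$

In (13), use for each bidder the menu of Lemma 9 with costs $\gamma^i_t$. To meet the positivity assumption, add a small constant to each martingale and let it tend to zero. Subtracting (15), integrated over $a$ and summed over $t$, from Lemma 9 shows that bidder $i$'s term in (13) is at least

$$\mathrm{Wel}^i-\sum_t\mathbf E[\tilde w^i_tx^i_t]-C_1\big(G(c^i_0+R^i)+\epsilon\,\mathrm{Wel}^i\big).$$

Sum over the bidders and apply (14) and Lemmas 1 and 2. For every $G\ge1$,

$$\mathrm{STAT}\ge W-L_{\rm seq}-C_1\big(2G\,L_{\rm seq}+e^{-2^{G+1}}W\big).$$

If $L_{\rm seq}>0$, take $G=\lceil\log\log(4W/L_{\rm seq})\rceil$, so that $e^{-2^{G+1}}W\le L_{\rm seq}$. If $L_{\rm seq}=0$, let $G\to\infty$. ∎

The proof uses the sequential constraints only through Lemma 1. The theorem therefore also holds if past bids are kept secret, or if only a bidder's total realized utility must be non-negative.

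## 4 Tightness and the Order of Sale

Selling over time appears to have a drawback, since an item must be allocated before later values are reported. For one bidder this costs nothing.

**Theorem 2.** *For one bidder with independent values, $\mathrm{SEQ}\ge\mathrm{STAT}$ in every order of sale.*

*Proof.* Let $(\pi,U)$ satisfy (2). In period $t$, allocate with probability $x_t=\mathbf E[\pi_t\mid v_{\le t}]$ and charge $v_tx_t$. In the last period, also refund $U(v)$. The stage utilities are $0,\dots,0,U(v)$, and the revenue is $\mathbf E[v\cdot\pi-U]$.

Let $c_t=\mathbf E[U\mid v_{\le t}]$. Apply (2) to two types that differ only in coordinate $t$, and average over the later coordinates. The result is (3), which for this mechanism is periodic incentive compatibility. ∎

Theorems 1 and 2 show that, for one bidder, changing an order whose loss is $L$ raises the loss by a factor of at most $O(\log\log(4W/L))$. The following example shows that this bound and Theorem 1 are both tight. It exploits the fact that a sequential seller can reuse one cushion of utility for many unlikely risks.

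**Theorem 3.** *For every $k$ there is a single-bidder instance with $k$ independent two-point values and $W\le2^{2^{k+1}}$, in which one order of sale has loss in $[3/4,5/4]$. The reverse order and every static mechanism have loss at least $3k/4$.*

*Proof.* Let $q_j=2^{-2^j}$ and $B_j=1/(q_1\cdots q_j)=2^{2^{j+1}-2}$. Item $j$ has the low value $B_j$ with probability $q_j$, and the high value $B_j+1$ otherwise. Then $W\le4B_k=2^{2^{k+1}}$.

First sell in the order $k,\dots,1$, keeping a balance that starts at $1$. Up to and including the first low report, allocate every item. Raise the balance by $q_j$ after a high report on item $j$, and lower it by $1-q_j$ after a low one. After the first low report, freeze the balance and allocate only on high reports. Charge the reported value for each allocated item, and refund the balance at the end.

The balance is a non-negative martingale. Before it freezes, both reports give the bidder the same expected utility. Afterwards he faces posted prices. So the mechanism is feasible, and it leaves him expected utility $1$. Its deadweight loss is at most

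$$\sum_j\Big(\sum_{l>j}q_l\Big)q_jB_j\le\sum_j2q_{j+1}q_jB_j=\sum_j2^{-2^j-1}<\frac14 .$$

In any order, let $x$ be the probability of allocating item 1 given that its value is low. By (3), $c_0\ge3x/4$. The deadweight loss is at least $q_1B_1(1-x)=1-x$. So the loss is at least $3/4$.

Now sell in the order $1,\dots,k$. Let $x_j$ and $c_j$ be the values of the account after $j$ low reports. By (3) and the martingale property, $c_{j-1}\ge c_j+(1-q_j)x_j$. Hence $c_0\ge\frac34\sum_jx_j$. The deadweight loss is at least $\sum_jq_1\cdots q_jB_j(1-x_j)=\sum_j(1-x_j)$. The loss is therefore at least $3k/4$, and Theorem 2 extends this bound to static mechanisms. ∎

## 5 Two Other Regimes

Both results of this section use the following static auction. Let $s^i_t(z)=\mathbf E(z-o^i_t)^+$ be bidder $i$'s interim utility in a second-price auction for item $t$, and let $S^i=\sum_ts^i_t(v^i_t)$. The *entry-fee auction* runs a second-price auction for each item, using all reports. Bidder $i$ receives his winnings, and pays their prices and a fee $e^i$, only if his report has $S^i\ge e^i$. Otherwise his winnings are discarded and he pays nothing.

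His interim utility $(S^i-e^i)^+$ is convex, and his interim allocation is a subgradient of it, so (2) holds. Letting excluded bidders continue to compete is a variant of the ghost bidders of [DFLSV20].

### 5.1 Revenue Far from the First Best

Theorem 1 is informative when the loss is small. In the opposite case we compare revenues.

**Theorem 4.** *For any number of bidders with independent, finitely supported values,*

$$\mathrm{SEQ}\le\mathrm{STAT}\cdot\big(4+\ln(W/\mathrm{STAT})\big).$$

*This is tight up to a constant factor for one bidder and two items.*

*Proof.* Fix a bidder's account, and let $u_t(h,z)=c_t(h,z)-c_t(h,\min V_t)$. By (3), $0\le u_t\le v_tx_t$. Let $A=\sum_t\mathbf E[u_t\mid v_{<t}]$. Then $c_k=c_0+\sum_tu_t-A\ge0$, so the revenue from this bidder is

$$\sum_t\mathbf E[v_tx_t-u_t]+\mathbf E[A-c_0]\le\sum_t\mathbf E[v_tx_t-u_t]+\mathbf E\min\Big(\sum_tu_t,\ A\Big).$$

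Averaged over histories, the pairs $(x^i_t,u^i_t)$ form a feasible, incentive compatible and individually rational auction for item $t$. So the first term, summed over bidders, is at most $\mathrm{STAT}$.

For the second term, write $u_t\le v_tx_t\le s_t(v_t)+r_t$, where $r_t=\mathbf E[X_t\min(v_t,o_t)\mid v_{\le t}]$. It follows that

$$\mathbf E\min\Big(\sum_tu_t,\ A\Big)\le\mathbf E\min(S,\mathbf ES)+2\sum_t\mathbf Er_t .$$

The sum of $\mathbf Er^i_t$ over bidders and items is at most the revenue of second-price auctions, and hence at most $\mathrm{STAT}$.

Let $B^i=\max_ee\Pr[S^i\ge e]$ and $B=\sum_iB^i$. The entry-fee auction shows that $B\le\mathrm{STAT}$. Integrating $\Pr[S^i\ge e]\le\min(1,B^i/e)$ gives

$$\mathbf E\min(S^i,\mathbf ES^i)\le B^i\big(1+\ln(\mathbf ES^i/B^i)\big),$$

where bidders with $B^i=0$ contribute zero. Since $\sum_i\mathbf ES^i\le W$, the log-sum inequality bounds the total by $B(1+\ln(W/B))$. This expression increases in $B$ on $(0,W]$, which proves the inequality.

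For tightness we use the example of [PPPR16]. Let $v_1=2^j$ with probability $2^{-j}$ for $j=1,\dots,n$, and $v_1=0$ otherwise. Define $v_2$ in the same way with $2^n$ in place of $n$, so that $W=n+2^n$. Sell item 1 at the reported value $z$, and give item 2 for free with probability $z/2^n$. Every report gives the same utility, and the revenue is $n$. Each item has monopoly revenue between $1$ and $2$. Hart and Nisan [HN17] show that separate sale earns at least half of $\mathrm{STAT}$ for one buyer and two independent items. Hence $2\le\mathrm{STAT}\le8$. ∎

### 5.2 Many Identical Items

Here we drop finite supports. We fix $m$ bidders, and let bidder $i$'s values be i.i.d. with a positive density on $[0,1]$. Let $y^i(z)=\Pr[o^i<z]$, so that $s^i(z)=\int_0^zy^i$. Let $\sigma_i>0$ be the standard deviation of $s^i(v^i_t)$. For one bidder, this is the standard deviation of his value.

**Theorem 5.** *In this setting, as $k\to\infty$,*

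$$L_{\rm seq}=(1+o(1))\sum_i\sigma_i\sqrt{k\ln k},\qquad L_{\rm stat}\le(1+o(1))\,L_{\rm seq}.$$

*Proof.* Fix $\eta\in(0,1)$. We start with the upper bounds.

Give bidder $i$ an initial balance $b^i=(1+\eta)\sigma_i\sqrt{k\ln k}$. While his balance is at least $1$, he receives the item at his reported value $z$ whenever $z$ is the highest of all reports. In each such period, whether or not he wins, his balance changes by $s^i(z)-\mathbf Es^i$. Once the balance falls below $1$, it is frozen and his winnings are discarded. Balances are refunded at the end.

Each balance is a non-negative martingale, and convexity of $s^i$ makes truthful reporting optimal. By the maximal form of Bernstein's inequality, a balance freezes with probability at most $k^{-(1+\eta)^2/2+o(1)}$. The loss is therefore $\sum_ib^i+o(\sqrt k)$. The same tail bound gives the same loss for the entry-fee auction with fees $k\,\mathbf Es^i-b^i$.

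For the lower bound, take a sequential mechanism with loss $O(\sqrt{k\ln k})$ and fix one bidder's account. Let $\zeta=(s-\mathbf Es)/\sigma$ and $\lambda=(1-\eta)\sqrt{(\ln k)/k}$. Let $Q$ make his values i.i.d. with density $1-\lambda\zeta$ relative to the prior. Put

$$\bar x(z)=\frac1k\sum_t\mathbf E_{h\sim Q}\,x_t(h,z),\qquad \chi(z)=\mathbf E[\zeta(v)\mathbf 1\{v>z\}]\ge0 .$$

By (3), $c_t(h,\cdot)$ is convex with derivative $x_t(h,\cdot)$ almost everywhere. Hence

$$0\le\mathbf E_Qc_k=c_0-\lambda k\int_0^1\bar x\chi,\qquad\text{while}\qquad\int_0^1y\chi=\mathbf E[\zeta s]=\sigma. \tag{16}$$

It remains to show that $(y-\bar x)^+\to0$ in measure. Let $\rho(z,x)=\int_x^1(z-\tau(a))^+da\in[0,1]$. This function is convex and non-increasing in $x$, and positive when $x<y(z)$. By Lemma 2, $\sum_t\mathbf E\rho(v_t,x_t)=O(\sqrt{k\ln k})$.

Under $Q$, the log-likelihood ratio of a history has mean at most $(1+o(1))(1-\eta)^2(\ln k)/2$ and variance $O(\ln k)$. By Chebyshev's inequality, the ratio exceeds $k^{(1-\eta)/2}$ with $Q$-probability $o(1)$, uniformly in $t$. With $v$ drawn from the prior, Jensen's inequality now gives

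$$\mathbf E\,\rho(v,\bar x(v))\le k^{(1-\eta)/2}\cdot O\big(\sqrt{(\ln k)/k}\big)+o(1)=o(1).$$

Since the density is positive, $(y-\bar x)^+\to0$ in Lebesgue measure. Then (16) gives $c_0\ge(1-\eta-o(1))\,\sigma\sqrt{k\ln k}$. Sum over the bidders and let $\eta\to0$. ∎
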